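# Parameterized Verification of Threshold Automata with Decrements and Resets: A Decidability Dichotomy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Threshold automata model fault-tolerant distributed algorithms with an arbitrary number of processes. Their safety problems are decidable if shared variables only increase, and undecidable in general if variables can be decremented or reset. We introduce *tame* threshold automata, which allow both operations unboundedly often and on cycles, subject to an effectively checkable condition on the guards of the affected variables. We prove that parameterized reachability of Presburger-definable sets is decidable for tame automata. The condition is exact for fragments that prescribe the guards and operations of finitely many variables and admit arbitrarily many increment-only variables and Boolean flags. Under a non-degeneracy assumption that the usual resilience conditions and thresholds satisfy, such a fragment is Ackermann-complete if it is tame, and undecidable otherwise. We also show that coverability is undecidable with a single shared variable that is only incremented and reset.

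## 1 Introduction

A fault-tolerant distributed algorithm has to be correct for every number of processes and faults allowed by its resilience condition. Threshold automata (TAs) [10] make this *parameterized verification* problem accessible to automatic methods. Processes count events in shared variables and compare the counts with linear expressions in the parameters, such as $t+1$ or $n-t$.

Decision procedures for TAs rely on the fact that a guard changes its truth value only a bounded number of times. This holds if variables only increase [2,10], or change direction boundedly often [11]. It fails if processes recover from crashes, withdraw votes, or reuse a counter. With unrestricted decrements, reachability is undecidable [11].

Baumeister, Eichler, Jacobs, Sakr and Völp [3] extended TAs by decrements and resets and gave semi-decision procedures for the extension. Their Theorem 1 guarantees termination if *no rule decrements or resets a variable*. For this class, reachability is NP-complete [2].

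In this paper, we ask how far that hypothesis can be weakened before decidability is lost. The answer depends on two things. First, a non-monotone variable must not be able to measure an unbounded distance, by being certified small at one time and large at a later time. Second, at most one variable may combine decrements with a guard or reset that can act as a zero test. We call TAs with these properties *tame*. To our knowledge, they are the first decidable class of TAs that includes all increment-only TAs and permits unboundedly many decrements and resets.

**Contributions.**

1. We define tame TAs (Sect. 2) and prove that their parameterized reachability problem is decidable for all Presburger specifications (Theorem 1, Sect. 4). This covers the three kinds of specifications in [3].
2. We prove a dichotomy for fragments that prescribe the guards and operations of finitely many variables and admit arbitrarily many increment-only variables and flags. A non-degenerate fragment is Ackermann-complete if it is tame, and undecidable otherwise (Theorem 2, Sect. 5).
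3. We show that a single shared variable with increments and resets makes coverability undecidable whenever the number of processes is unbounded (Theorem 3, Sect. 5).
4. For arbitrary TAs, we decide reachability along paths with a bounded number of tame phases (Theorem 4, Sect. 6). This subsumes reversal-bounded verification for linear thresholds.

Our procedure differs from the one in [3]: we extend the decidability statement of that paper, and make no claim that its algorithm terminates on tame TAs. Moreover, the usual encoding of unboundedly many rounds, which compares a reset variable with a quorum, is not tame. Theorem 2 shows that decidability for this encoding needs a restriction of another kind.

## 2 System Model

In this section, we recall the extended TAs of [3] and then define tameness. We write $\mathbb N$ for the non-negative integers.

An *environment* $(\Pi,RC,N)$ consists of a finite set $\Pi$ of parameters, a Presburger formula $RC$ over $\Pi$ called the *resilience condition*, and an affine function $N$ with rational coefficients. A vector $\mathbf p\in\mathbb N^\Pi$ is *admissible* if it satisfies $RC$. In this case $N(\mathbf p)\in\mathbb N$ is the number of modeled processes. The *standard environment* has $\Pi=\{n,t,f\}$, $RC=(n>3t\wedge t\ge f)$ and $N=n-f$.

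**Definition 1.** A *threshold automaton* $A$ consists of an environment, a finite set $L$ of locations, a set $\mathcal I\subseteq L$ of initial locations, a finite set $\Gamma$ of shared variables, and a finite set $\mathcal R$ of rules. A *rule* is a tuple $(\mathit{from},\mathit{to},\varphi,\mathbf u,\tau)$ where:

- $\mathit{from},\mathit{to}\in L$.
- $\varphi$ is a conjunction of *lower guards* $d\le x$ and *upper guards* $d>x$. Here $x\in\Gamma$, and the *threshold* $d$ is an affine function of the parameters with rational coefficients.
- $\mathbf u\in\mathbb Z^\Gamma$ is the update and $\tau\subseteq\Gamma$ is the set of reset variables. We assume $\mathbf u[x]=0$ for $x\in\tau$.

The rule *increments* $x$ if $\mathbf u[x]>0$, and *decrements* $x$ if $\mathbf u[x]<0$.

**Semantics of TA.** A *configuration* $\sigma=(\mathbf k,\mathbf g,\mathbf p)$ consists of process counts $\mathbf k\in\mathbb N^L$, values $\mathbf g\in\mathbb N^\Gamma$ and an admissible $\mathbf p$. It is *initial* if $\mathbf g=\mathbf 0$ and $\mathbf k$ distributes exactly $N(\mathbf p)$ processes over $\mathcal I$.

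A rule is enabled if $\mathbf k[\mathit{from}]\ge1$, $\varphi$ holds, and $\mathbf g+\mathbf u\ge\mathbf 0$. Firing it moves one process from $\mathit{from}$ to $\mathit{to}$ (the two may coincide), adds $\mathbf u$ to $\mathbf g$, and sets the variables in $\tau$ to $0$. Parameters never change. A *path* is a finite sequence of such transitions, and we write $\sigma\to^*\sigma'$ if a path leads from $\sigma$ to $\sigma'$.

**Bounds.** Since values are integers, the guard $d\le x$ means $x\ge a$ for $a=\lceil d(\mathbf p)\rceil$. Likewise, $d>x$ means $x\le b$ for $b=\lceil d(\mathbf p)\rceil-1$. We call $a$ and $b$ the *bounds* of these guards at $\mathbf p$. Bounds are Presburger-definable functions of $\mathbf p$.

### 2.1 Tame Threshold Automata

A variable is *monotone* if no rule resets it and, in addition, no rule decrements it or no rule increments it. For $x\in\Gamma$ and admissible $\mathbf p$, we define two quantities:

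- $\mathrm{lo}_x(\mathbf p)$ is the maximum of $0$ and the bounds of all lower guards on $x$.
- $\mathrm{up}_x(\mathbf p)$ is $0$ if some rule resets $x$. Otherwise it is the least non-negative bound of an upper guard on $x$, or $\infty$ if there is none.

Thus a reset counts as an upper guard with bound $0$, and unsatisfiable upper guards are ignored.

**Definition 2.** Let $K\in\mathbb N$. A variable $x$ is *$K$-critical at $\mathbf p$* if it is non-monotone, some rule decrements it, and $\mathrm{lo}_x(\mathbf p)>K$ or $\mathrm{up}_x(\mathbf p)<\infty$. The TA is *$K$-tame at $\mathbf p$* if:

- **(T1)** $\mathrm{lo}_x(\mathbf p)\le \mathrm{up}_x(\mathbf p)+K$ for every non-monotone variable $x$, and
- **(T2)** at most one variable is $K$-critical at $\mathbf p$.

The TA is *tame* if, for some $K$, it is $K$-tame at every admissible $\mathbf p$.

A TA without decrements and resets is trivially tame. In general, if a TA is $K$-tame at $\mathbf p$, each variable is of one of the four kinds in Table 1.

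**Table 1.** The variables of a TA that is $K$-tame at $\mathbf p$.

| Kind | Operations | Lower bounds | Upper guards | How many |
|---|---|---|---|---|
| monotone | only increments, or only decrements | arbitrary | arbitrary | any number |
| resettable | increments, resets | $\le K$ | arbitrary | any number |
| token | increments, decrements | $\le K$ | none satisfiable | any number |
| critical | increments, decrements, resets | $\le\mathrm{up}_x+K$ | arbitrary, subject to (T1) | at most one |

**Example 1.** In the standard environment, let processes vote by incrementing $x_0$ or $x_1$, and decide $i$ under the guard $n-t\le x_i$. Let a waiting process crash under the guard $f>y$, incrementing $y$, and recover by decrementing $y$. The variable $y$ can change direction arbitrarily often, and the TA is tame with $K=0$. It remains tame if we limit the crashes per epoch by a variable $z$ that has the guard $t>z$ and is reset at each new epoch. It is no longer tame if votes can also be withdrawn by decrementing $x_0$, since (T2) then fails.

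**Example 2.** In the standard environment, let $x$ be the only non-monotone variable, with increments and decrements. With the guards $t+1\le x$ and $n-t>x$, the TA is tame with $K=1$. With the guards $t+1>x$ and $n-t\le x$, it is not tame, because $\mathrm{lo}_x-\mathrm{up}_x=n-2t$ is unbounded.

## 3 Specifications

We prove the positive results for a very general problem and the negative results for a very restricted one.

**Definition 3.** The *parameterized Presburger reachability problem* is: given a TA and a Presburger formula $\Psi(\mathbf k,\mathbf g,\mathbf p)$, decide whether some initial configuration reaches a configuration satisfying $\Psi$.

**Definition 4.** The *location coverability problem* is the special case where $\Psi$ is $\mathbf k[\ell]\ge1$ for a location $\ell$.

The coverability, general coverability (with a finite or Presburger-definable target) and reachability problems of [3] all lie between these two.

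We write $\mathbf F_\omega$ for the class of problems decidable in Ackermannian time. It is closed under elementary reductions [17], and "Ackermann-complete" means complete for $\mathbf F_\omega$.

## 4 Checking Parameterized Reachability

In this section, we translate tame TAs into counter machines with a decidable reachability problem. Omitted proofs are in Appendix A.

### 4.1 Vector Addition Systems with Nested Zero Tests

An *nz-machine* has finitely many states and finitely many counters over $\mathbb N$. Some counters $c_1,\dots,c_h$ are *tested*. A transition either adds an integer vector, provided no counter becomes negative, or checks $c_1=\dots=c_j=0$ for some $j\le h$. We use two known results.

**Fact 1** ([15] for decidability, [8] for the bound). Reachability between two given configurations of an nz-machine is in $\mathbf F_\omega$.

**Fact 2** (see [9]). From a Presburger formula one can compute, in elementary time, a representation of its solution set as a finite union of linear sets $\mathbf b+\mathbb N\mathbf v_1+\dots+\mathbb N\mathbf v_r$.

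A *description* of a set $Z\subseteq\mathbb N^d$ is an nz-machine with a Presburger formula $\Phi_{q,q'}$ for each pair of states, such that
$$\mathbf z\in Z\iff\text{some run }(q,\mathbf v)\to^*(q',\mathbf v')\text{ satisfies }\Phi_{q,q'}(\mathbf z,\mathbf v,\mathbf v').$$

**Lemma 1.** *Given descriptions of $Z_1,\dots,Z_m$ and a Presburger formula $\Theta$, one can decide in $\mathbf F_\omega$ whether $\Theta(\mathbf z_1,\dots,\mathbf z_m)$ holds for some $\mathbf z_1\in Z_1,\dots,\mathbf z_m\in Z_m$.*

### 4.2 Tame Automata as nz-Machines

The process counts of a TA are ordinary counters without zero tests. The difficulty lies in the guards, whose bounds depend on the parameters. We handle one shared variable at a time.

**Operation words.** For a rule $r$ and a variable $x$, the word $w_x(r)$ first lists the guards of $r$ on $x$. We write these letters as $[\ge a]$ and $[\le b]$, using their bounds. The word continues with $\mathsf{rst}$ if $r$ resets $x$, and otherwise with $|\mathbf u[x]|$ copies of $\mathsf{inc}$ or $\mathsf{dec}$. A word *leads from $g$ to $g'$ under $\mathbf p$* if executing it from the value $g$ passes all tests, never produces a negative value, and ends with $g'$.

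**Types.** Fix $K$. Let $\mu_x=\min(\mathrm{lo}_x,\mathrm{up}_x)$, and let $B_x$ be the list consisting of $0$, $\mu_x$ and the bounds of all guards on $x$. The *type* of $\mathbf p$ records the following, for every $x$ and all $e,e'\in B_x$:

- the difference $e-e'$, truncated to the interval $[-K-1,K+1]$;
- the order between $|e-\mu_x|$ and $|e'-\mu_x|$.

There are elementarily many types, and each defines a Presburger set of vectors. Among the vectors at which $A$ is $K$-tame, the type determines the kind of each variable.

**Monitors.** A *monitor* for $x$ and a type $T$ is an nz-machine whose transitions are labeled by operations on $x$ or by $\varepsilon$, together with Presburger formulas $\Phi_{q,q'}(\mathbf p,g,g',\mathbf v,\mathbf v')$. We require the following for every $\mathbf p$ of type $T$ at which $A$ is $K$-tame. A word $w$ over the operations of $A$ on $x$ leads from $g$ to $g'$ under $\mathbf p$ iff some run $(q,\mathbf v)\to^*(q',\mathbf v')$ labeled $w$ satisfies $\Phi_{q,q'}$.

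**Lemma 2.** *For every variable and type, a monitor can be computed in elementary time. It has no tested counters unless the variable is critical.*

The critical variable is the main case. By (T1), its upper bounds lie above $\mu_x$ and, up to a constant, its lower bounds lie below $\mu_x$. We fold the value range at $\mu_x$ and store only the distance $|x-\mu_x|$ and a sign. Every guard then either holds trivially or becomes an *upper* bound on this distance. Upper bounds on a single quantity are ordered by implication, so the zero tests that check them are nested.

By (T2), only one monitor has tested counters. The product of all monitors is therefore again an nz-machine.

**Lemma 3.** *Given a TA $A$ and $K\in\mathbb N$, one can compute in elementary time a description of*
$$\mathit{Reach}_K(A)=\{(\sigma,\sigma')\mid\sigma\to^*\sigma'\text{ and }A\text{ is }K\text{-tame at }\sigma.\mathbf p\}.$$

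### 4.3 The Decision Procedure

**Algorithm 1.** Input: a TA $A$ and a specification $\Psi$.

1. Compute the least $K$ such that $A$ is $K$-tame at all admissible vectors. If there is none, return "not tame".
2. Compute a description of $\mathit{Reach}_K(A)$ by Lemma 3.
3. Decide by Lemma 1 whether some $(\sigma,\sigma')\in\mathit{Reach}_K(A)$ has $\sigma$ initial and $\sigma'\models\Psi$. Return the answer.

### 4.4 Correctness

The set of suitable $K$ in Step 1 is Presburger-definable. By Fact 2, Step 1 takes elementary time and yields an elementarily bounded $K$. For this $K$, the set $\mathit{Reach}_K(A)$ is the whole reachability relation. Since being initial is a Presburger property, Lemmas 1 and 3 give our main result.

**Theorem 1.** *Tameness of a TA is decidable in elementary time. For tame TAs, Algorithm 1 terminates and decides the parameterized Presburger reachability problem, and this problem is in $\mathbf F_\omega$.*

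## 5 Tame vs Non-Tame

We now show that Definition 2 cannot be relaxed by permitting further guards or operations.

**Definition 5.** A *signature* $S$ consists of an environment, a finite set $X$ of variables and, for each $x\in X$, a finite set $G_x$ of guards on $x$ and a non-empty set $O_x\subseteq\{\mathsf{dec},\mathsf{rst}\}$. The *fragment* $\mathrm{TA}(S)$ contains all TAs over this environment such that:

- each $x\in X$ has only guards from $G_x$, and is decremented or reset only if $O_x$ permits it;
- every other variable is either *increment-only*, with arbitrary guards, or a *flag*, that is, a variable $z$ that is never decremented and has no guard other than $1\le z$.

Increments are always permitted, so each fragment contains the class of [3, Theorem 1] over its environment. We call $S$ *tame* if Definition 2 holds for the variables in $X$, where each $x$ is treated as non-monotone, with all guards in $G_x$ and all operations in $O_x$.

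For the lower bounds we need systems that can grow.

**Definition 6.** A signature is *non-degenerate* if there is an admissible vector and:

- **(N1)** for some constant $C$, all entries of every admissible $\mathbf p$ are at most $C\cdot N(\mathbf p)$;
- **(N2)** for every admissible $\mathbf p$, there are infinitely many admissible $\mathbf p'$ such that every upper guard of $S$ that is satisfiable at $\mathbf p$ is satisfiable at $\mathbf p'$.

In the standard environment, (N1) holds with $C=3/2$. There, (N2) holds whenever the linear part of each upper threshold is non-negative on admissible vectors, as it is for $f$, $t+1-f$ and $n-t$. It suffices to take the positive multiples of $\mathbf p$.

**Theorem 2.** *Let $S$ be a non-degenerate signature.*

1. *If $S$ is tame, then parameterized Presburger reachability and location coverability are Ackermann-complete for $\mathrm{TA}(S)$.*
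2. *If $S$ is not tame, then location coverability is undecidable for $\mathrm{TA}(S)$.*

In the proof, the processes jointly execute a sequential counter program. If (T1) fails, the gap between two bounds certifies that a loop has run sufficiently often. This yields zero tests on any number of counters, by the complement technique of Lipton [13]. If (T2) fails, each of two critical variables yields one counter with zero tests.

In particular, one reset variable with the guard $n-t\le x$ gives an undecidable fragment in the standard environment. That reduction uses auxiliary flags. With suitably chosen thresholds, no auxiliary variable is needed at all.

**Theorem 3.** *Fix any environment in which $N$ is unbounded on admissible vectors. Location coverability is undecidable for TAs over this environment that have a single shared variable $x$, which is only incremented by $1$ or reset. This holds even if all guards have constant thresholds, except for the lower guard $N+14\le x$.*

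## 6 Reachability via Tame Phases

Lemma 3 describes the reachability relation between arbitrary configurations. We can therefore apply it to parts of a path in a TA that is not tame.

For $\mathcal R'\subseteq\mathcal R$, let $A[\mathcal R']$ be the TA with only the rules in $\mathcal R'$. A path with parameters $\mathbf p$ is *$(K,m)$-bounded* if it can be cut into at most $m$ segments with the following property. Each segment is a single transition, or uses only rules from a set $\mathcal R'$ such that $A[\mathcal R']$ is $K$-tame at $\mathbf p$. The set $\mathcal R'$ may differ between segments.

**Theorem 4.** *Given any TA, numbers $K$ and $m$, and a Presburger specification $\Psi$, one can decide in $\mathbf F_\omega$ whether a $(K,m)$-bounded path leads from an initial configuration to a configuration satisfying $\Psi$.*

A path without resets on which each variable changes direction at most $k$ times is $(0,k|\Gamma|+1)$-bounded. Hence Theorem 4 includes reversal-bounded verification for linear thresholds. It is also complete for some non-tame TAs in which reset variables are compared with quorums.

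**Corollary 1.** *Parameterized Presburger reachability is decidable for TAs without decrements that are given with $K\in\mathbb N$ and a rational $\delta>0$ such that every reset variable $x$ satisfies one of the following:*

1. *$\mathrm{lo}_x(\mathbf p)\le K$ for all admissible $\mathbf p$.*
2. *No rule that increments $x$ lies on a cycle of the location graph, and at every admissible $\mathbf p$, the bound of each lower guard on $x$ is at most $K$ or at least $\delta N(\mathbf p)$.*

## 7 Related Work

Konnov, Veith and Widder [10] introduced TAs and showed that bounded model checking is complete for them, assuming that variables only increase and are not updated on cycles. Kukovec, Konnov and Widder [11] studied several relaxations. They obtained decidability for increments on cycles and for reversal-bounded variables, and undecidability for unrestricted decrements. They also treat non-linear guards, which we do not consider. Balasubramanian, Esparza and Lazić [2] expressed the reachability relation of increment-only TAs in existential Presburger arithmetic and proved NP-completeness. Our monitor for monotone variables rests on the observation, common to these works, that guards on such variables switch at most once.

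The closest work is [3], from which we take the model. Besides the increment-only case, its authors note that their algorithm terminates if the computed error graph has no cycle with a decrement or reset. In contrast, tameness is a property of the input that can be checked beforehand. Their procedures are implemented and succeed on several multi-round benchmarks, whereas we provide no implementation.

Roupin and Sangnier [16] study networks with shared counters and zero tests, and obtain decidability for one counter or in the absence of zero tests. Their model has no parametric guards and no atomic test-and-update. Eichler and Jacobs [6] add synchronous actions to TAs. They prove undecidability in general and decidability for boundedly many synchronous steps, a result similar in spirit to Theorem 4. Bertrand, Ghorpade and Rubin [4] prove undecidability for asynchronous round-based algorithms. The reductions in [4,6] use steps in which all processes must take part, as ours do.

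Our upper bounds depend on the results of Reinhardt [15] and of Guttenberg, Czerwiński and Lasota [8], and our hardness result on [5,12]. Three devices in our reductions are classical: simulating Petri nets by processes with a shared store (see [7]), testing for zero with complement counters [13], and using resets as zero tests that are validated at the end of the run [1].

## 8 Conclusion

We have shown that parameterized safety verification is decidable for tame threshold automata, which permit unboundedly many decrements and resets. Among non-degenerate fragments defined by signatures, the tame ones are exactly the decidable ones, and they are Ackermann-complete. Decidability results for algorithms that reset quorum counters therefore need another kind of restriction, for instance on the location graph, as in Corollary 1. It remains open whether the abstraction-based algorithms of [3] can be adapted to terminate on all tame automata.

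## A Proofs

### A.1 Proof of Lemma 1

Let $V_i$ be the machine describing $Z_i$, with formulas $\Phi^i$. We try all choices of a pair of states $(q_i,q_i')$ in each $V_i$. For one such choice, let $Y$ be the set of tuples $(\mathbf v_1,\mathbf v_1',\dots,\mathbf v_m,\mathbf v_m')$ that satisfy
$$\exists\mathbf z_1,\dots,\mathbf z_m:\ \Theta(\mathbf z_1,\dots,\mathbf z_m)\wedge\bigwedge_i\Phi^i_{q_i,q_i'}(\mathbf z_i,\mathbf v_i,\mathbf v_i').$$
By Fact 2, we write $Y$ as a union of linear sets.

We build a machine $V$ with disjoint copies of the counters of all $V_i$, and an untested *twin* for each counter. Starting from zero, $V$ generates an element of $Y$ by adding a base vector and looping over its periods. It puts $\mathbf v_i$ into the counters of $V_i$ and $\mathbf v_i'$ into their twins.

Then $V$ executes stages $i=1,\dots,m$. In stage $i$, it runs $V_i$ from $q_i$ to $q_i'$, and afterwards repeatedly decrements a counter of $V_i$ together with its twin. We order the tested counters machine by machine, and extend each zero test of $V_i$ to all tested counters of $V_1,\dots,V_{i-1}$. Thus $V$ is an nz-machine.

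Suppose $V$ finishes with all counters zero. After the generation, the counters of $V_i$ and their twins change only in stage $i$. Hence $V_i$ ran from $(q_i,\mathbf v_i)$ to $(q_i',\mathbf v_i')$.

Conversely, given such runs for an element of $Y$, the machine $V$ can empty the counters and twins of $V_i$ at the end of stage $i$. The extended tests then succeed, and $V$ finishes with all counters zero. The claim follows from Fact 1. ∎

### A.2 Proof of Lemma 2

We write $x$ for the current value of the variable. Each monitor is given by its transitions, a *start condition* and an *end condition*. The two conditions together form $\Phi$. An operation may be implemented by a sequence of transitions, one of which carries the label; runs start and end outside such sequences.

The type determines which upper guards have negative bounds. These guards never hold, and the monitor has no transitions for them. It also determines which lower bounds are at most $0$, and the exact value of each lower bound in $[1,K]$.

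**Case 1: $x$ is monotone.** Let $\eta=1$ if $x$ is never decremented, and $\eta=-1$ otherwise. A counter $y$ counts the update letters.

For each guard $\theta$, the state stores a phase, which advances by $\varepsilon$-moves from *before* to *during* to *after*. The letter $\theta$ can be read only in the phase *during*. A counter $y_\theta$ counts the updates read in *before*, and a counter $y_\theta'$ counts those read in *before* or *during*.

At the start, all counters are $0$ and all phases are *before*. At the end, we require $g'=g+\eta y$. For each $\theta$ that has left *before*, we also require that $g+\eta y_\theta$ and $g+\eta y'_\theta$ satisfy $\theta$.

In an accepting run, all values of $x$ lie between $g$ and $g'$, so they are non-negative. Each value at which $\theta$ is read lies between two values satisfying $\theta$, so it satisfies $\theta$. Conversely, if the word leads from $g$ to $g'$, we enter *during* just before the first occurrence of $\theta$ and leave it just after the last one. If $\theta$ does not occur, we stay in *before*.

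**Case 2: $x$ is resettable.** There is no $\mathsf{dec}$, and $\mathrm{lo}_x\le K$ by (T1). The monitor is the product of the following components. Each ignores the guards it is not responsible for.

*Final value.* This component has a counter $y$. It starts either in the state *count* with $y=g$, or in the state *wait* with $y=0$. In *wait* it ignores updates, and may move to *count* when it reads $\mathsf{rst}$. In *count* it increments $y$ on $\mathsf{inc}$ and cannot read $\mathsf{rst}$. It must end in *count* with $y=g'$. This is possible exactly if the updates transform $g$ into $g'$.

*Lower guards.* This component keeps $\min(x,K)$ in its state. That suffices to evaluate all lower guards.

*One component for each upper guard $[\le b]$ with $b\ge0$.* It has counters $y,\bar y$ with $y+\bar y=b$, and states *ok* and *over*.

- It starts in *ok* with $y=g$ if $g\le b$, and in *over* with $y=0$ otherwise.
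- On $\mathsf{inc}$ in *ok*, it either moves one unit from $\bar y$ to $y$ or goes to *over*. On $\mathsf{inc}$ in *over*, nothing changes.
- On $\mathsf{rst}$, it moves any number of units from $y$ to $\bar y$, and then goes to *ok*.
- It can read $[\le b]$ only in *ok*.

In *ok* we always have $x\le y\le b$, so every test that is read holds. Conversely, the component can maintain $y=x$ while $x\le b$, and go to *over* when $x$ exceeds $b$. From then on, $x>b$ holds until the next reset, so no valid test is refused.

**Case 3: $x$ is a token variable.** There is no reset, no upper guard is satisfiable, and $\mathrm{lo}_x\le K$. One counter holds $x$, starting at $g$ and ending at $g'$. A guard $[\ge a]$ with $1\le a\le K$ is implemented by subtracting $a$ and then adding $a$. Guards with $a\le0$ always pass.

**Case 4: $x$ is critical.** Let $\mu=\mu_x\in\mathbb N$. By the definition of $\mu$ and (T1):

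- every lower bound is at most $\mu+K$;
- every non-negative upper bound is at least $\mu$;
- $\mu=0$ if $x$ is reset by some rule.

*Step 1: normalizing the operations.* We let $x$ range over $\mathbb Z$ and replace letters of the input word as follows:
$$\mathsf{dec}\mapsto\mathsf{dec}\,[\ge0],\qquad\mathsf{rst}\mapsto\mathsf{dec}^j\,[\le0]\,[\ge0]\quad(j\ge0\text{ guessed}),$$
$$[\ge a]\mapsto\mathsf{dec}^{a-\mu}\,[\ge\mu]\,\mathsf{inc}^{a-\mu}\quad\text{if }a>\mu.$$
The right-hand sides are not rewritten again. The type determines whether $a>\mu$, and in that case also the number $a-\mu\le K$. From a non-negative value, each replacement has the same effect and enabling condition as the original letter. Now all lower bounds are at most $\mu$, all upper bounds are at least $\mu$, and all bounds belong to $B_x$.

*Step 2: folding.* We represent $x$ as $\mu+\eta z$, with a sign $\eta\in\{1,-1\}$ in the state and a counter $z$. The letter $\mathsf{inc}$ adds $\eta$ to $z$, and $\mathsf{dec}$ subtracts $\eta$. An $\varepsilon$-move flips $\eta$ under the test $z\le0$.

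Every update of $x$ can be followed: if it would make $z$ negative, then $z=0$ and we flip the sign first. The tests translate exactly as follows.

| Test | $\eta=1$ | $\eta=-1$ |
|---|---|---|
| $[\ge a]$ | always true | $z\le\mu-a$ |
| $[\le b]$ | $z\le b-\mu$ | always true |

We require $g=\mu+\eta z$ at the start and $g'=\mu+\eta z$ at the end.

*Step 3: nesting.* Let $d_1\ge\dots\ge d_h=0$ be the numbers $|e-\mu|$ for $e\in B_x$. Their order is fixed by the type, and every remaining test has the form $z\le d_j$. We add tested counters $c_1,\dots,c_h$ and untested counters $c'_1,\dots,c'_h$, with the invariant
$$c_j-c'_j=z-d_j\qquad(1\le j\le h).$$

- The start condition sets $c_j=z$ and $c'_j=d_j$.
- An increment of $z$ increments all $c_j$, and a decrement of $z$ increments all $c'_j$.
- For each $j$, an $\varepsilon$-loop decrements $c_j$ and $c'_j$ together.
- The test $z\le d_j$ is implemented by the nested zero test $c_1=\dots=c_j=0$.

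If this zero test succeeds, then $z-d_j=-c'_j\le0$. Conversely, let $z\le d_j$. Then $z\le d_i$, and hence $c_i\le c'_i$, for all $i\le j$. The $\varepsilon$-loops can therefore empty $c_1,\dots,c_j$ before the test.

All four constructions take elementary time, and only the last one uses tested counters. ∎

### A.3 Proof of Lemma 3

By the semantics of TAs, a sequence of rules $r_1\dots r_s$ leads from $(\mathbf k,\mathbf g,\mathbf p)$ to $(\mathbf k',\mathbf g',\mathbf p)$ iff both of the following hold:

1. The process moves of $r_1,\dots,r_s$ can be executed from $\mathbf k$ and result in $\mathbf k'$.
2. For every $x$, the word $w_x(r_1)\cdots w_x(r_s)$ leads from $\mathbf g[x]$ to $\mathbf g'[x]$ under $\mathbf p$.

Fix a type with at most one critical variable. We build a machine with an untested counter for each location, and with the states and counters of the monitors of all variables. From an *idle* state it chooses a rule $r$, decrements the counter of $r.\mathit{from}$, and then increments that of $r.\mathit{to}$. It feeds $w_x(r)$ to the monitor of $x$ for each $x$ in turn, and returns to *idle*. The $\varepsilon$-moves of the monitors are always allowed.

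At most one monitor has tested counters, so this is an nz-machine. Its formulas require that:

- the run starts and ends in *idle*, with location counters $\mathbf k$ and $\mathbf k'$, respectively;
- both configurations have the same admissible $\mathbf p$, which has the fixed type and at which $A$ is $K$-tame;
- the formulas of all monitors hold.

By conditions 1 and 2 and Lemma 2, this describes the pairs in $\mathit{Reach}_K(A)$ of the fixed type.

Finally, we take the disjoint union of the state sets over all such types. The machines share their counters, after padding each with unused counters that come last in the order. For two states from different machines, the formula is *false*. ∎

### A.4 Proof of Theorem 2

We use two known results about counter machines. In both, the question is whether a final state can be reached from an initial state, with all counters zero at the start and at the end. The problem is Ackermann-hard for machines with increments and blocking decrements [5,12]. It is undecidable for machines with two counters that also have zero tests [14]. We say that the machine *halts* if the answer is positive.

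**Controllers.** A *controller* over $S$ is a finite directed graph with an initial state $q_0$ and a final state $q_f$ that has no outgoing edges. Each edge carries one of the following instructions:

- skip;
- increment or decrement a *private counter*;
- increment $x\in X$, apply an operation from $O_x$, or test a guard from $G_x$;
- increment an *auxiliary variable*, or test an arbitrary guard on it.

All values start at $0$ and must remain in $\mathbb N$. The controller *accepts $\mathbf p$ in space $s$* if some run under $\mathbf p$ reaches $q_f$ with all private counters zero, and their sum never exceeds $s$ on this run.

**Lemma 4.** *From a controller over $S$ and $W\ge1$, one can compute in elementary time a TA in $\mathrm{TA}(S)$ with a location $\mathit{goal}$ such that, for all admissible $\mathbf p$:*

1. *If $\mathit{goal}$ is coverable under $\mathbf p$, then the controller accepts $\mathbf p$ in some space.*
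2. *If the controller accepts $\mathbf p$ in space $W(N(\mathbf p)-1)$, then $\mathit{goal}$ is coverable under $\mathbf p$.*

*Proof.* We store each private counter as its quotient by $W$ and keep the remainder in the state. In the new final state, all remainders are $0$. This preserves acceptance, and the quotients sum to at most $s/W$ on a run in space $s$. So we may assume $W=1$. By subdividing edges with skips, we may also assume that the graph has no self-loops.

The TA has the locations $\mathit{pool}$ (the only initial one), $\mathit{sink}$, $\mathit{goal}$, and $\ell_c$ for each private counter $c$. Besides $X$ and the auxiliary variables, it has a flag $z_q$ for each state $q$, and increment-only variables $y_0,y_1$. Its rules are as follows.

- A self-loop on $\mathit{pool}$ has the guard $1>y_0$ and increments $y_0$ and $z_{q_0}$.
- For each edge from $q$ to $q'$, a rule has the guard $1\le z_q$, resets $z_q$ and increments $z_{q'}$. It leads from $\mathit{pool}$ to $\ell_c$ if the edge increments $c$, and from $\ell_c$ to $\mathit{pool}$ if the edge decrements $c$. Otherwise it is a self-loop on $\mathit{pool}$ that also carries the test or update of the edge.
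- A rule from $\mathit{pool}$ to $\mathit{sink}$ has the guard $1\le z_{q_f}$ and increments $y_1$.
- A rule from $\mathit{sink}$ to $\mathit{goal}$ has the guard $N\le y_1$.

The first rule is the only one enabled initially, and it fires once. Afterwards, exactly one flag is $1$ and the others are $0$. Until $z_{q_f}$ is set, each transition simulates one edge, and $\mathbf k[\ell_c]$ is the value of $c$.

Once $z_{q_f}$ is set, only the last two rules can fire. Each process increments $y_1$ at most once. So $\mathit{goal}$ can be covered iff all $N(\mathbf p)$ processes are in $\mathit{pool}$ at that moment, that is, iff all private counters are zero. This proves claim 1.

On a run in space $N(\mathbf p)-1$, the location $\mathit{pool}$ is never empty, so every edge can be simulated. This proves claim 2. ∎

**Part 1 of the theorem.** Let $S$ be tame with a constant $K$, where we may assume $K\ge1$, and let $A\in\mathrm{TA}(S)$. For $x\in X$, the value $\mathrm{lo}_x$ in $A$ is at most its value in $S$, and $\mathrm{up}_x$ in $A$ is at least its value in $S$. Hence (T1) carries over, and a variable of $X$ that is critical in $A$ is critical in $S$. Flags are never decremented and have $\mathrm{lo}\le1$. All other variables are monotone. So $A$ is tame, and Theorem 1 gives the upper bound.

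For the lower bound, note that (N2) provides infinitely many admissible vectors, so $N$ is unbounded by (N1). A counter machine without zero tests is a controller that uses only private counters. By Lemma 4 with $W=1$, it halts iff $\mathit{goal}$ is coverable.

**Part 2 of the theorem.** We first isolate the reason why tameness fails.

**Lemma 5.** *If $S$ is non-degenerate and not tame, then one of the following holds.*

**(A)** *There are $x\in X$, a guard $[\ge a]$ in $G_x$ and a function $b$, where either $\mathsf{rst}\in O_x$ and $b=0$, or $\mathsf{dec}\in O_x$ and $[\le b]$ is in $G_x$. For every $s$, some admissible $\mathbf p$ satisfies $N(\mathbf p)\ge2$, $b(\mathbf p)\ge0$ and $a(\mathbf p)-b(\mathbf p)\ge s$.*

**(B)** *There are distinct $x_1,x_2\in X$ that may both be decremented, each with a* witness*: a guard $[\ge a]$, a guard $[\le b]$, or a permitted reset. For every $s$, some admissible $\mathbf p$ satisfies $N(\mathbf p)>s$, as well as $a(\mathbf p)\ge s$ for each lower witness and $b(\mathbf p)\ge0$ for each upper witness.*

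*Proof.* For every $K$, choose an admissible $\mathbf p_K$ at which $S$ is not $K$-tame.

Suppose (T1) fails for infinitely many $K$. For infinitely many of these, it fails for the same variable $x$, the same lower guard attains $\mathrm{lo}_x$, and $\mathrm{up}_x$ is attained by the reset or by the same upper guard. If $\mathsf{rst}\notin O_x$, then $\mathsf{dec}\in O_x$. Along this subsequence, $b(\mathbf p_K)\ge0$ and $a(\mathbf p_K)-b(\mathbf p_K)>K$. Thus $a(\mathbf p_K)\to\infty$, and $N(\mathbf p_K)\to\infty$ by (N1). This gives (A).

Otherwise, (T2) fails for infinitely many $K$. For infinitely many of these, the same two variables are $K$-critical for the same reasons. Each reason is a lower guard with bound above $K$, a satisfiable upper guard, or a reset, and we take it as the witness.

If some witness is a lower guard, then $N(\mathbf p_K)\to\infty$ as before, which gives (B). If not, we apply (N2) to one of these $\mathbf p_K$. We obtain infinitely many admissible vectors at which all upper witnesses are satisfiable. By (N1), $N$ is unbounded on them, which again gives (B). ∎

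Let $M$ be a two-counter machine with counters $c_1,c_2$. We construct a controller that follows the control graph of $M$ and keeps $c_1,c_2$ as private counters. Below, **repeat** executes its body any number of times.

The initialization uses the following gadget. Every bound $e$ of a guard has the form $\lceil d\rceil$ for an affine function $d$. With a fresh auxiliary variable $y$, let **do**$[e]\{P\}$ stand for

> **repeat** { increment $y$; $P$ }; test $d\le y$; test $d+1>y$.

The two tests succeed exactly if $P$ was executed $e(\mathbf p)$ times. Each copy of this gadget is entered only once.

*Case (A).* We add private counters $\bar c_1,\bar c_2$. Each is initialized by **do**$[a]\{$increment $\bar c_i\}$, followed by **do**$[b]\{$decrement $\bar c_i\}$. The second gadget is omitted if we use the reset. The initialization can be completed iff $a\ge b\ge0$, and it establishes
$$c_i+\bar c_i=D,\qquad\text{where }D=a-b.$$
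Increments and decrements of $c_i$ move one unit between $\bar c_i$ and $c_i$, which preserves this equation.

Let **prepare** be "reset $x$" if we use the reset. Otherwise let it be

> **repeat** { increment or decrement $x$ }; test $[\le b]$.

In both cases, $x\le b$ holds afterwards, and $x=b$ can be achieved. Define **move**$(c,c')$ as

> **prepare**; **repeat** { decrement $c$; increment $c'$; increment $x$ }; test $[\ge a]$.

Every completed execution moves at least $D$ units from $c$ to $c'$. If $c\ge D$, some execution moves exactly $D$ units.

We implement the zero test of $c_i$ by **move**$(\bar c_i,c_i)$ followed by **move**$(c_i,\bar c_i)$. Since $c_i+\bar c_i=D$, this can be completed iff $c_i=0$, and it then restores both counters. After reaching the final state of $M$, the controller may decrement $\bar c_1$ and $\bar c_2$ arbitrarily often before entering $q_f$.

If the controller accepts some $\mathbf p$, it has simulated a halting run of $M$. Conversely, let $M$ halt with counter values at most $s$, and choose $\mathbf p$ for this $s$ by Lemma 5. Then the controller accepts $\mathbf p$ in space $2a(\mathbf p)$. By (N1), there is a constant $W$, depending only on $S$, such that $2a(\mathbf p)\le W(N(\mathbf p)-1)$ for all admissible $\mathbf p$ with $N(\mathbf p)\ge2$. By Lemma 4 with this $W$, the machine $M$ halts iff $\mathit{goal}$ is coverable.

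*Case (B).* Each increment or decrement of $c_i$ is applied to the private counter $c_i$ and mirrored on $x_i$. The details depend on the witness of $x_i$.

| Witness | Initialization | Increment / decrement of $c_i$ | Zero test of $c_i$ |
|---|---|---|---|
| $[\ge a]$ | **do**$[a]\{$increment $x_i\}$ | decrement / increment $x_i$ | test $[\ge a]$ |
| $[\le b]$ | **do**$[b]\{$increment $x_i\}$ | increment / decrement $x_i$ | test $[\le b]$ |
| reset | none | increment / decrement $x_i$ | reset $x_i$ |

In the first row, $x_i=a-c_i$ holds between simulated instructions. In the second row, $x_i=b+c_i$ holds. In both rows the test therefore succeeds iff $c_i=0$.

In the third row, the difference $c_i-x_i$ starts at $0$ and never decreases from one instruction to the next, since a reset adds the current value of $x_i$ to it. At the end of an accepting run we have $c_i=0$, so the difference is at most $0$. Hence it is $0$ throughout, and $c_i=x_i=0$ holds at every reset.

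So every accepting run simulates a halting run of $M$. Conversely, let $M$ halt with $c_1+c_2\le s$ throughout, and choose $\mathbf p$ for this $s$ by Lemma 5. The initialization can be completed. In the first row, $a(\mathbf p)\ge s$ ensures that no decrement of $x_i$ blocks. In the other rows, $x_i\ge c_i$ ensures the same. Thus the controller accepts $\mathbf p$ in space $s\le N(\mathbf p)-1$. By Lemma 4 with $W=1$, the machine $M$ halts iff $\mathit{goal}$ is coverable. ∎

### A.5 Proof of Theorem 3

We simulate a two-counter machine $M$ by one *leader* and $N-1$ *followers*. We write $x=i$ for the conjunction of $i\le x$ and $i+1>x$.

**Followers.** All processes begin in the location $\mathit{start}$. Followers use the further locations $H_0,H_1,H_2,E_0,E_1,E_2$. The numbers of processes in $H_1$ and $H_2$ represent $c_1$ and $c_2$. We assign the codes $1,3,\dots,13$ to the seven moves
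$$H_0\to H_i\ \text{ and }\ H_i\to H_0\quad(i=1,2),\qquad H_j\to E_j\quad(j=0,1,2).$$
The move with code $\kappa$ is a rule with the guard $x=\kappa$ that increments $x$. In addition, there are *return rules* $\mathit{start}\to H_0$ and $E_j\to H_j$ for $j=0,1,2$. They have the guard $15\le x$ and increment $x$.

**Leader.** The leader has its own locations and executes the following blocks, each starting with $x=0$.

- **count**$(\kappa)$ is a chain of $\kappa$ rules with the guards $x=0,\dots,x=\kappa-1$. Each rule increments $x$.
- **order**$(\kappa)$ is **count**$(\kappa)$, followed by a rule with the guard $x=\kappa+1$ that resets $x$.
- **collect** is **count**$(15)$, followed by a rule with the guard $N+14\le x$ that resets $x$.

The leader begins with a **collect** whose first rule leaves $\mathit{start}$. It then follows the control graph of $M$. It implements an increment of $c_i$ by ordering $H_0\to H_i$, and a decrement by ordering $H_i\to H_0$. For a zero test of $c_i$, it orders moves $H_j\to E_j$ with $j\ne i$ any number of times, and then executes **collect**. We may assume that $M$ enters its final state only after testing both counters for zero. The location of this state is the one to be covered.

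**There is only one leader.** Initially, only the first rule of the leader is enabled. It sets $x$ to $1$, so it cannot fire again before a reset, and only the leader resets $x$. During the first **count**$(15)$, all other processes are in $\mathit{start}$ and cannot move. Afterwards, they can only take the rule $\mathit{start}\to H_0$. The first reset requires $N-1$ such steps, so $\mathit{start}$ is empty from then on.

**Blocks behave as intended.** Suppose a follower moves while the leader is waiting at the rule with guard $x=i$ inside a **count**. Then $x$ exceeds $i$, and the leader is blocked forever. So this does not happen on a path that covers the final location.

After **count**$(\kappa)$ inside **order**$(\kappa)$, the only follower rule that can be enabled is the one with code $\kappa$. Once it fires, $x$ is even and at most $14$, so no follower can move before the reset. Hence **order**$(\kappa)$ performs exactly one move with code $\kappa$, and it can be completed iff that move is possible.

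After **count**$(15)$ inside a later **collect**, only return rules are enabled for followers, and each follower can take at most one of them. Hence **collect** can be completed iff all $N-1$ followers are in $E_0,E_1,E_2$. It then returns each follower from $E_j$ to $H_j$.

**The simulation is exact.** By induction, all followers are in $H_0,H_1,H_2$ between simulated instructions. A zero test of $c_i$ can therefore be completed iff $H_i$ is empty, and it leaves the distribution of followers unchanged. So covering the final location implies that $M$ halts.

Conversely, if $M$ halts with $c_1+c_2\le s$ throughout, its run can be simulated under any admissible $\mathbf p$ with $N(\mathbf p)>s$. ∎

### A.6 Proof of Theorem 4

We enumerate all sequences of length $j\le m$ whose entries are subsets of $\mathcal R$ or the symbol *step*. For an entry $\mathcal R'$, let $Z_i=\mathit{Reach}_K(A[\mathcal R'])$, which has a description by Lemma 3. For the entry *step*, let $Z_i$ be the one-step relation of $A$. This relation is Presburger-definable, so it has a trivial description.

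By Lemma 1, we decide whether there are pairs $(\sigma_i,\sigma_i')\in Z_i$ such that $\sigma_1$ is initial, $\sigma_i'=\sigma_{i+1}$ for $i<j$, and $\sigma_j'\models\Psi$. A path as required exists iff this holds for one of the elementarily many sequences. ∎

### A.7 Proof of Corollary 1

Let $U$ be the largest increment in a rule, and let $m=3|\Gamma|\lceil U|L|/\delta\rceil+1$. By Theorem 4, it suffices to show that every path from an initial configuration is $(K,m)$-bounded. Fix such a path. We may assume $N=N(\mathbf p)\ge1$.

Let $x$ be a variable that satisfies condition 2. Each process takes fewer than $|L|$ rules that lie on no cycle. So the increments of $x$ along the path sum to at most $U|L|N$.

We divide the path into *epochs*, ending an epoch after each transition that resets $x$. Every epoch starts with $x=0$. Call an epoch *heavy* if one of its transitions has a lower guard on $x$ with bound greater than $K$. In a heavy epoch, $x$ reaches at least $\delta N$. Hence there are at most $U|L|/\delta$ heavy epochs.

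We cut the path before each heavy epoch, and also before and after the last transition of that epoch. Doing this for all such variables $x$ yields at most $m$ segments.

Consider a segment with more than one transition, and a variable $x$ that satisfies condition 2. Either the segment lies inside a heavy epoch and excludes its last transition, or it contains no transition of a heavy epoch. In the first case, no rule of the segment resets $x$, so $x$ is monotone for these rules. In the second case, $\mathrm{lo}_x(\mathbf p)\le K$ holds for these rules.

Variables that satisfy condition 1 meet (T1) directly, and variables that are never reset are monotone. Condition (T2) holds because there are no decrements. Thus the rules of the segment form a TA that is $K$-tame at $\mathbf p$. ∎
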